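# Forecasting learning curves from a pilot sample: sharp horizons for loss and for accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning curves are routinely extrapolated from small experiments, and the test loss is found to extrapolate better than the test accuracy. This could be a defect of curve fitting, or a limit on the information in the data. We settle the question for ridge classifiers on Gaussian features with known covariance, in any dimension and for arbitrary binary labels. Suppose that $n$ labelled samples are used to forecast the performance reached with $N\ge n\log^2 n$ samples. For the square loss and the cross-entropy, the minimax error has order $\min\{1,\sqrt N/n\}$. For the accuracy of the same model, it has order $\min\{1,\sqrt{\log(N/n)/\log n}\}$. Loss can therefore be forecast up to $N=o(n^2)$, and accuracy exactly up to $N=n^{1+o(1)}$. More generally, a metric whose label-dependent part is a polynomial of degree $k\geq2$ has horizon exactly $o(n^{1+1/k})$. The lower bound for accuracy extends to logistic regression and support vector machines. We also show that estimating the Bayes error of a single-index classification problem with unknown link to within $\varepsilon$ takes $d^{1-\Theta(\varepsilon^2)}$ samples in dimension $d$.

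## 1 Introduction

Deciding whether to buy more labels requires a forecast of what a model would achieve with them. The usual method fits a parametric curve to results at small sample sizes [1, 2]. It works well for the test loss of large models [3]. It works much less well for accuracy, and empirical studies trace the difference to the metric [4, 5]. These studies leave open whether a better forecaster, with access to all of the pilot data, could close the gap.

Theory has a similar gap. Kong and Valiant [6] showed that the squared error of the best linear predictor can be estimated from far fewer samples than are needed to learn it. Their results for classification assume a known link function, and they pose the extension to other losses as an open direction. In this paper we determine how far each metric can be forecast, with no model for the labels.

**Model definition —** The features are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. The label $y\in\{\pm1\}$ has an arbitrary, unknown conditional law given $x$. From $N$ independent samples, the **learner** computes the ridge classifier
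$$\hat w=\arg\min_w\ \sum_{i=1}^N(y_i-w\cdot x_i)^2+\lambda|w|^2 .$$
Its score on a fresh pair $(x,y)$ is $S_N=\hat w\cdot x$. The learning curve of a metric $\ell$ is
$$\mathcal E_N=\mathbb E\,\ell(y,S_N).$$
The main examples are the square loss $(y-s)^2$, the cross-entropy $\log(1+e^{-ys})$, and the classification error $(1-y\operatorname{sign}s)/2$.

The **forecaster** knows $(\Sigma,\lambda,N)$, which models a situation where unlabelled data are plentiful. It sees $n\le N$ labelled samples and outputs $\hat{\mathcal E}$. Its minimax error is
$$\mathcal M_\ell(n,N)=\sup_{d,\Sigma,\lambda}\ \inf_{\hat{\mathcal E}}\ \sup_{\text{label laws}}\ \mathbb E|\hat{\mathcal E}-\mathcal E_N|,$$
where the suprema are subject to the assumptions of Section 2.

The **main results** are as follows.

- **(C1)** Theorem 1 gives $\mathcal M_\ell$ up to constants for the three metrics above. It separates the forecasting of loss from that of accuracy, for the same learner on the same data.
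- **(C2)** Theorem 2 gives the exact horizon for general metrics, in terms of a degree.

**Beyond the ridge classifier —** The difficulty lies in the data and the metric, so it affects other problems too.

- **(C3)** Section 3.2 proves the accuracy lower bound for logistic regression and support vector machines.
- **(C4)** Section 3.3 shows that an unknown link raises the sample complexity of estimating the Bayes error from $\sqrt d$ to $d^{1-\Theta(\varepsilon^2)}$.

**Related work —** *Estimating performance from few samples.* With known covariance, explained variance can be estimated from order $\sqrt d$ samples [7, 8, 6]. The loss half of Theorem 1 follows that approach and serves as our benchmark. Kong and Valiant obtain the same order for the classification error in a well-specified logistic model. For squared error with unknown covariance, they obtain complexities of the form $d^{1-1/k}$ by approximating a function of the spectrum. In our setting the spectrum is known, and the obstacle is the metric. Exact halfspaces can be tested with about $\sqrt d$ Gaussian samples [9]. Recent work predicts kernel regression curves from data statistics [10], and asks what labelled pilot rows reveal beyond the observed curve, with an exponent for the squared ridge filter [11]. We know of no earlier minimax rate for forecasting accuracy.

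*Learning curves in closed form.* Formulas for the squared error of ridge regression are well established [12, 13, 14, 15]. Loureiro et al. [12] point out that their formula depends on the labels only through second moments, whereas the classification error of the same estimator does not. Part (i) of Theorem 3 is a version of these formulas, which we prove directly for arbitrary binary labels. Part (ii) uses the two-copy argument of Diaconis and Freedman [16].

*Techniques.* Polynomial approximation and moment matching are standard in functional estimation [17, 18]. Hidden-direction instances built by $L^1$ duality appear in statistical query lower bounds [19]. Our lower bounds are information-theoretic, and the sharp one uses a cavity argument of the kind developed in [20]. Lemma 1 is known [21, 22, 19]. That the square and logistic losses have a linear label-dependent part is emphasised in [23].

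## 2 Main technical results

Since labels are binary, any metric can be written as
$$\ell(y,s)=\psi_0(s)+y\,\psi(s).$$
The **degree** of $\ell$ is the degree of $\psi$ if $\psi$ is almost everywhere a polynomial, and $\infty$ otherwise. The square loss has $\psi=-2s$ and the cross-entropy has $\psi=-s/2$, so both have degree one. The metric $(y-s)^4$ has degree three. The classification error, the hinge loss and the Brier score of a sigmoid output have infinite degree.

**Assumptions —** Fix $B\ge1$ and $0<\gamma\le1/10$.

- **(A1)** $\operatorname{tr}\Sigma\le B\lambda$.
- **(A2)** $\mathbb E S_N^2\ge\gamma$.
- **(A3)** Each $\ell(y,\cdot)$ is the sum of a step function with finitely many jumps and a locally Lipschitz function whose derivative grows at most polynomially.

Assumption (A1) covers features of unit mean squared norm with a penalty of order one or larger. It restricts neither the dimension nor the shape of the spectrum. Assumption (A2) excludes vanishing scores, whose sign can be flipped by an undetectable change of the labels. Constants $c,C>0$ depend only on $B,\gamma,\ell$ unless stated otherwise. We write $t=N/n$.

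**Theorem 1** (Loss versus accuracy). *Let $n$ be large enough and $N\ge n\log^2n$. For the square loss and the cross-entropy,*
$$\mathcal M_\ell(n,N)\asymp\min\Big\{1,\frac{\sqrt N}{n}\Big\}.$$
*For the classification error,*
$$\mathcal M_\ell(n,N)\asymp\min\Big\{1,\sqrt{\frac{\log(N/n)}{\log n}}\Big\}.$$

**Theorem 2** (Horizon of a general metric). *Let $\ell$ have degree $k\in\{2,3,\dots,\infty\}$, and let $N=N(n)\ge n$. As $n\to\infty$,*
$$\mathcal M_\ell(n,N)\to0\iff\begin{cases}N=o(n^{1+1/k})&\text{if }k<\infty,\\ \log N/\log n\to1&\text{if }k=\infty.\end{cases}$$

*Proof*: the upper bounds of both theorems are in Appendix C and the lower bounds in Appendix D.

Both theorems rest on a formula for the learning curve. Set
$$z=\Sigma^{-1/2}x,\qquad \hat v=\Sigma^{1/2}\hat w,\qquad \Lambda=\lambda\Sigma^{-1},\qquad \beta=\mathbb E[yz],$$
so that $S_N=\hat v\cdot z$ and $|\beta|\le1$. Let $\nu>0$ be the unique solution of $\nu+\operatorname{tr}A=N$, where $A=\nu(\Lambda+\nu I)^{-1}$. Define
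$$u=A\beta,\qquad \eta=\frac{\operatorname{tr}A^2}{N},\qquad q=\frac{|u|^2+\eta(1-2\beta\cdot u)}{1-\eta},\qquad \tau^2=q-|u|^2.\tag{2.1}$$
Since $\operatorname{tr}A\le B\nu$, we have $1-\eta\ge\nu/N\ge1/(1+B)$, and hence $q\le2+2B$. Also $\tau^2=\eta\,\mathbb E(y-u\cdot z)^2/(1-\eta)\ge0$. Throughout, $g$ is an independent standard normal variable.

**Theorem 3** (Learning curve for arbitrary labels). *Assume (A1).*

*(i) For every unit vector $e$ and every $p<\infty$,*
$$\|e\cdot(\hat v-u)\|_{L^p}+\||\hat v|^2-q\|_{L^p}\le C_pN^{-1/2}.$$

*(ii) If (A2) and (A3) also hold and $N$ is large enough, then $q\in J:=[\gamma/2,\,2+2B]$ and*
$$|\mathcal E_N-\mathbb E\,\ell(y,u\cdot z+\tau g)|\le CN^{-c}.$$

*Proof*: see Appendix B.

Thus arbitrary labels act like a single-index teacher in the direction $u$. The pilot may be much too small to locate that direction, but it can still estimate the first Hermite coefficients of the link.

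Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(z)$ be the symmetric tensor with $\langle H_k(z),e^{\otimes k}\rangle=h_k(e\cdot z)$ for all unit $e$, and set
$$\mu_k=\mathbb E\big[y\langle H_k(z),u^{\otimes k}\rangle\big].$$
Choose $K\ge1$ and form $K+1$ disjoint batches of size $m=\lfloor n/(K+1)\rfloor$. Let $\bar u_j$ be the average of $Ay_iz_i$ over batch $j$. For $0\le k\le K$, put
$$\hat\mu_k=\frac1m\sum_{i\in\text{batch }K+1}y_i\,\langle H_k(z_i),\bar u_1\otimes\cdots\otimes\bar u_k\rangle.$$
Let $\hat q\in J$ be the plug-in estimate of $q$ from Appendix C.1. Let $\sum_{k\le K}p_kh_k$ be a best approximation of $\psi(\sqrt{\hat q}\,\cdot)$ in Gaussian $L^1$. The forecast is
$$\hat{\mathcal E}=\mathbb E_g\psi_0(\sqrt{\hat q}\,g)+\sum_{k=0}^Kp_k\,\hat q^{-k/2}\hat\mu_k.\tag{2.2}$$

**Proposition 1** (Error of the forecast). *For large $n$ and $1\le K<n$,*
$$\mathbb E|\hat{\mathcal E}-\mathcal E_N|\le\sup_{a\in J}\ \inf_{\deg p\le K}\mathbb E|\psi(\sqrt a\,g)-p(g)|+\frac{C^K(Kt)^{K/2}}{\sqrt n}+C\Big(\frac tn\Big)^c.$$

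*Proof*: see Appendix C.2.

Each additional degree multiplies the variance by roughly $t$, so about $\log n/\log t$ coefficients are accessible. The lower bounds show that no procedure reaches further.

## 3 Applications

A *teacher instance* has $\Sigma=(\lambda/d)I$ and $\mathbb E[y\mid z]=f(\theta\cdot z)$, for a unit vector $\theta$ and a link $f:\mathbb R\to[-1,1]$. All our lower bounds use such instances.

### 3.1 The size of a pilot study

Fix a small tolerance $\varepsilon$ and let $N\to\infty$. By Theorem 1, forecasting the loss takes order $\sqrt N/\varepsilon$ labels. Forecasting the accuracy takes $N^{1-\Theta(\varepsilon^2)}$ labels.

One might try to forecast the loss first and then convert it to an accuracy. The two tasks in Appendix D.1 show why this fails. They have the same $|\beta|$, so by (C.1) their loss curves agree to within $O(M^{-1/2})$ at every sample size $M$. Their pilots are indistinguishable. Yet their accuracies at size $N$ differ by the full minimax rate.

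### 3.2 Logistic regression and support vector machines

**Proposition 2.** *Let the learner minimise $\sum_{i\le N}\phi(y_iw\cdot x_i)+\frac\lambda2|w|^2$, where $\phi$ is the logistic or the hinge loss. Let $n$ be large and $N\ge n\log^4n$. There is a dimension $d$ in which every forecast of the learner's classification error has, on some teacher instance, expected error at least*
$$c\min\Big\{1,\sqrt{\log(N/n)/\log n}\Big\}.$$

*Proof*: see Appendix E.1.

### 3.3 Learnability with an unknown link

If $sf(s)\ge0$ for all $s$, the classifier $\operatorname{sign}(\theta\cdot z)$ is Bayes optimal. For a logistic link, its error can be estimated to constant precision from $O(\sqrt d)$ samples [6].

**Corollary 1.** *There are universal $c,C>0$ such that the following holds for each small $\varepsilon$ and all large $d$. To estimate the Bayes error within expected error $\varepsilon$ over all teacher instances with $sf(s)\ge0$, it suffices to have $d^{1-c\varepsilon^2}$ samples, and $d^{1-C\varepsilon^2}$ samples are necessary.*

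*Proof*: see Appendix E.2.

### 3.4 Scope

The upper bounds use Gaussian features, a known covariance and ridge training. For logistic regression and support vector machines we prove only the lower bound. The lower bounds remain valid over any larger class of distributions, and when $\Sigma$ is unknown.

## A Theoretical toolbox

Norms and orthogonality of functions on $\mathbb R$ or $\mathbb R^d$ refer to the standard Gaussian measure. We use the following standard facts.

**(T1) Hermite expansions** [24]. For $|\rho|\le1$, we have $\mathbb E_gh_k(\rho s+\sqrt{1-\rho^2}g)=\rho^kh_k(s)$. Hence, for unit $\theta,\theta'$ and $R=\theta\cdot\theta'$,
$$\mathbb E f(\theta\cdot z)f(\theta'\cdot z)=\mathcal K_f(R):=\sum_j\langle f,h_j\rangle^2R^j .$$
For smooth $f$ with $f'\in L^2$, we have $\sum_jj\langle f,h_j\rangle^2=\|f'\|_2^2$. Every tensor $T$ satisfies $\mathbb E\langle H_k(z),T\rangle^2\le\|T\|_F^2$.

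**(T2) Hypercontractivity** [24]. A polynomial of degree $K$ satisfies $\|p\|_r\le(r-1)^{K/2}\|p\|_2$ for $r\ge2$. Taking $r=4$ and applying Hölder's inequality gives $\|p\|_2\le3^K\|p\|_1$.

**(T3) Gaussian matrices** [25]. Let $Z$ be a standard Gaussian $N\times m$ matrix and let $M$ be fixed. Each of the following holds with probability at least $1-e^{-a^2/2}$:
$$\sigma_{\min}(Z)\ge\sqrt N-\sqrt m-a,\qquad\|ZM\|\le(\sqrt N+a)\|M\|+\|M\|_F.$$

**(T4) Burkholder's inequality.** Let $F$ be a function of independent samples, and let $F_i$ not depend on sample $i$. For $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le C_p\Big(\sum_i\|F-F_i\|_{L^p}^2\Big)^{1/2}.$$

**(T5) Bakry–Émery criterion** [26]. Let $d\ge8$. Suppose a probability measure on the unit sphere of $\mathbb R^d$ has density proportional to $e^U$, where the Riemannian Hessian of $U$ has norm at most $d/4$. Then this measure and its product with itself satisfy $\operatorname{Var}F\le(2/d)\,\mathbb E|\nabla F|^2$. Moreover, $1$-Lipschitz functions lie within $C\sqrt{p/d}$ of their means in $L^p$.

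**(T6) Le Cam's method.** Suppose that the target is at least $a+\delta$ under one prior and at most $a$ under another. Let TV be the total variation distance between the two marginal laws of the data. Then every estimator has worst-case expected error at least $\delta(1-\mathrm{TV})/2$.

We also need a consequence of (A3). Let $(S,S')$ be centred and jointly Gaussian, with $\operatorname{Var}S\in J$ and $\delta=\|S-S'\|_{L^2}$. Then
$$\|\psi(S)-\psi(S')\|_{L^2}\le C(\delta^{1/4}+\delta^C),\tag{A.1}$$
and likewise for $\psi_0$. The locally Lipschitz part contributes at most $C\delta(1+\delta)^C$. The step part changes only if $S$ is within $\sqrt\delta$ of a jump or $|S-S'|>\sqrt\delta$. This has probability at most $C\sqrt\delta+\delta$.

**Lemma 1** (Approximating the sign). *For $K\ge1$, let $\epsilon_K=\inf_{\deg p\le K}\|\operatorname{sign}-p\|_1$. Then $\epsilon_K\asymp K^{-1/2}$. There is a function $\Delta$ with $|\Delta|\le1$, orthogonal to all polynomials of degree at most $K$, such that $\langle\Delta,\operatorname{sign}\rangle=\epsilon_K$.*

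*Proof of Lemma 1*: Fix a probability density with finite first moment and Fourier transform supported in $[-1,1]$. Rescale it to bandwidth $\omega$, and let $F$ be its convolution with the sign function. Then $\|F-\operatorname{sign}\|_1\le C/\omega$, and Bernstein's inequality gives $|F^{(j)}|\le\omega^j$. The Taylor polynomial of $F$ of degree $K$ therefore has $L^1$ error at most
$$\frac{\omega^{K+1}\,\mathbb E|g|^{K+1}}{(K+1)!}\le\Big(\frac{e\omega}{\sqrt{K+1}}\Big)^{K+1}.$$
Taking $\omega=\sqrt{K+1}/(2e)$ proves the upper bound.

For the lower bound, integration by parts gives $\mathbb E[\operatorname{sign}(g)\sin\omega g]\ge c/\omega$ for large $\omega$. The projection of $\sin(\omega\,\cdot)$ on degrees at most $K$ has squared norm at most
$$e^{-\omega^2}\sum_{j\le K}\frac{\omega^{2j}}{j!}\le2^Ke^{-\omega^2/2}.$$
A best approximant $p$ has $\|p\|_1\le2$. Testing $\operatorname{sign}-p$ against $\sin(\omega\,\cdot)$ and using (T2) gives
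$$\epsilon_K\ge c/\omega-2(3\sqrt2)^Ke^{-\omega^2/4}.$$
Take $\omega^2$ to be a large constant times $K$. The existence of $\Delta$ follows from the Hahn–Banach theorem in $L^1$. ∎

## B Proof of the learning-curve formula

Write $X=O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every $p<\infty$. We may assume that $N$ is large. Let $Z$ have rows $z_i$, let $Y$ be the vector of labels, and set $Q=(Z^\top Z+\Lambda)^{-1}$. Then $\hat v=QZ^\top Y$ and $\operatorname{tr}Q\le B$.

### B.1 Concentration

Let $P$ project on the eigenvectors of $\Lambda$ with eigenvalue at most $N/(16B)$. By (A1), its rank is at most $N/16$. By (T3), with probability at least $1-2e^{-cN}$,
$$|ZPv|\ge\tfrac12\sqrt N\,|Pv|\ \text{ for all }v,\qquad\|Z(I-P)\Lambda^{-1/2}\|\le C.$$
On this event, $\frac12\sqrt N|Pv|\le|Zv|+C|\Lambda^{1/2}v|$. We always have $\sqrt N|(I-P)v|\le C|\Lambda^{1/2}v|$. Together these give $\|Q\|\le C/N$. Off the event, $\|Q\|\le B$. Hence
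$$\|Q\|=O_*(1/N),\qquad|\hat v|^2\le N\|Q\|=O_*(1).$$

Let a prime denote removal of one training sample $(z,y)$. Set $\zeta=z^\top Q'z$ and $\varrho=y-z\cdot\hat v'$. The Sherman–Morrison formula gives
$$Q=Q'-\frac{Q'zz^\top Q'}{1+\zeta},\qquad\hat v=\hat v'+\frac{\varrho\,Q'z}{1+\zeta},\qquad y-z\cdot\hat v=\frac{\varrho}{1+\zeta}.\tag{B.1}$$
The vector $z$ is independent of $(Q',\hat v')$ and $|y|=1$, so $\varrho=O_*(1)$. Also $|Q'z|^2\le\|Q'\|\zeta$.

Fix a unit vector $e$ and a matrix $M$ with $\|M\|\le1$. By (B.1), removing one sample changes each of
$$e\cdot\hat v,\qquad \hat v^\top M\hat v,\qquad \operatorname{tr}(MQ)$$
by $O_*(1/N)$. By (T4), each lies within $O_*(N^{-1/2})$ of its mean. Since $\|Q'M\|_F^2\le B\|Q'\|$, moment bounds for Gaussian quadratic forms also give
$$z^\top Q'Mz=\mathbb E\operatorname{tr}(MQ)+O_*(N^{-1/2}).\tag{B.2}$$

### B.2 The means

Put $\nu_0=N/(1+\mathbb E\operatorname{tr}Q)$ and $A_0=\nu_0(\Lambda+\nu_0I)^{-1}$. By (B.2),
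$$\frac N{1+\zeta}=\nu_0\big(1+O_*(N^{-1/2})\big).\tag{B.3}$$
Multiply the identity $\Lambda Q+\sum_iz_iz_i^\top Q=I$ on the left by $MA_0/\nu_0$, and take expected traces:
$$\mathbb E\operatorname{tr}[M(I-A_0)Q]+\frac N{\nu_0}\,\mathbb E\frac{z^\top Q'MA_0z}{1+\zeta}=\frac{\operatorname{tr}(MA_0)}{\nu_0}.$$
By (B.2) and (B.3), this becomes
$$\mathbb E\operatorname{tr}(MQ)=\operatorname{tr}(MA_0)/\nu_0+O(N^{-1/2}).\tag{B.4}$$
The choice $M=I$ gives $\nu_0+\operatorname{tr}A_0=N+O(\sqrt N)$. The left side has derivative at least one in $\nu_0$, so $|\nu_0-\nu|=O(\sqrt N)$. Thus (B.3) holds with $\nu$ in place of $\nu_0$. Repeating the computation gives (B.4) with $(\nu,A)$.

The normal equations read
$$(I-A)\hat v=\nu^{-1}\sum_iAz_i(y_i-z_i\cdot\hat v).$$
Take the expected inner product with $e$, and use (B.1) and (B.3):
$$\mathbb E\,e^\top(I-A)\hat v=\mathbb E[\varrho\,e^\top Az]+O(N^{-1/2})=e^\top A(\beta-\mathbb E\hat v)+O(N^{-1/2}).$$
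Hence $|\mathbb E\hat v-u|=O(N^{-1/2})$.

Next take the expected inner product with $\hat v$. Equations (B.1)–(B.4) give $\hat v^\top Az=\hat v'^\top Az+\eta\varrho+O_*(N^{-1/2})$. Therefore
$$\mathbb E\,\hat v^\top(I-A)\hat v=\mathbb E\,\hat v^\top A(\beta-\hat v)+\eta\,\mathbb E\varrho^2+O(N^{-1/2}).$$
Substituting $\mathbb E\varrho^2=1-2\beta\cdot u+\mathbb E|\hat v|^2+O(N^{-1/2})$ yields
$$(1-\eta)\,\mathbb E|\hat v|^2=|u|^2+\eta(1-2\beta\cdot u)+O(N^{-1/2}).$$
This proves part (i). Since $\mathbb ES_N^2=\mathbb E|\hat v|^2$, it also shows that $q\in J$ under (A2).

### B.3 General metrics

For a $2\times2$ covariance matrix $\Gamma$, let $\Phi(\Gamma)=\mathbb E\psi(S)\psi(S')$ with $(S,S')\sim\mathcal N(0,\Gamma)$. Let $\tilde v$ be an independent copy of $\hat v$, and set
$$\Gamma_0=\begin{pmatrix}q&|u|^2\\|u|^2&q\end{pmatrix},\quad\Gamma_1=\begin{pmatrix}|\hat v|^2&\hat v\cdot u\\\hat v\cdot u&q\end{pmatrix},\quad\Gamma_2=\begin{pmatrix}|\hat v|^2&\hat v\cdot\tilde v\\\hat v\cdot\tilde v&|\tilde v|^2\end{pmatrix}.$$
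By part (i), $\|\Gamma_j-\Gamma_0\|=O_*(N^{-1/2})$ for $j=1,2$. For $\Gamma_2$, apply it conditionally on $\tilde v$.

Couple the Gaussian pairs through matrix square roots, which satisfy $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|\le\|\Gamma-\Gamma_0\|^{1/2}$. Then (A.1) gives $\mathbb E|\Phi(\Gamma_j)-\Phi(\Gamma_0)|\le CN^{-c}$.

For a test point $z$, let $D(z)=\mathbb E_{\hat v}\psi(\hat v\cdot z)-\mathbb E_g\psi(u\cdot z+\tau g)$. Expanding the square gives
$$\|D\|_2^2=\mathbb E\Phi(\Gamma_2)-2\,\mathbb E\Phi(\Gamma_1)+\Phi(\Gamma_0)\le CN^{-c}.$$
Whatever the label law, $|\mathbb E[yD(z)]|\le\|D\|_2$. The same argument applies to $\psi_0$, which proves part (ii). ∎

## C Proof of the upper bounds

### C.1 Quadratic forms and losses

Let $\bar\beta_1,\bar\beta_2$ be the averages of $y_iz_i$ over two disjoint sets of $\lfloor n/2\rfloor$ pilot samples. Because $y^2=1$, the covariance of $yz$ is at most $I$. For $M\in\{A,A^2\}$, the statistic $\bar\beta_1^\top M\bar\beta_2$ is thus unbiased for $\beta^\top M\beta$, with variance at most
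$$C\Big(\frac1n+\frac{\operatorname{tr}M^2}{n^2}\Big)\le\frac{CN}{n^2}.$$
These statistics estimate $\beta\cdot u$ and $|u|^2$. Insert them in (2.1), and round to the nearest point of a grid of mesh at most $1/n$ in $J$. This defines $\hat q$, and
$$\mathbb E|\hat q-q|\le C\sqrt N/n=C\sqrt{t/n}.$$

The square loss and the cross-entropy have the form $\psi_0(s)-\kappa ys$ with $0\le\psi_0''\le\kappa$. The function $\Theta(a)=\mathbb E\psi_0(\sqrt a\,g)$ satisfies $0\le\Theta'\le\kappa/2$. Theorem 3(i) gives
$$\mathcal E_N=\Theta(q)-\kappa\,\beta\cdot u+O(N^{-1/2}).\tag{C.1}$$
The plug-in forecast has error $O(\sqrt N/n)$, and a constant forecast has error $O(1)$. This is the upper bound for losses in Theorem 1.

### C.2 Proof of Proposition 1

The tensor $F_k=\mathbb E[yH_k(z)]$ has Frobenius norm at most one, by (T1). The vectors $\bar u_j$ are independent. They have mean $u$, covariance at most $I/m$, and $\mathbb E|\bar u_j|^2\le1+N/m$.

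Given these vectors, $\hat\mu_k$ has variance at most $m^{-1}\prod_{j\le k}|\bar u_j|^2$ and mean $\langle F_k,\bar u_1\otimes\cdots\otimes\bar u_k\rangle$. This conditional mean has expectation $\mu_k$ and variance at most
$$\big\|(\mathbb E\,\bar u_1\bar u_1^\top)^{\otimes k}-(uu^\top)^{\otimes k}\big\|\le(1+1/m)^k-1\le2^k/m.$$
Since $m\ge n/(4K)$, we obtain
$$\mathbb E(\hat\mu_k-\mu_k)^2\le\frac2m\Big(2+\frac Nm\Big)^k\le\frac{8K(6Kt)^K}{n}.\tag{C.2}$$

For a fresh sample, $W=(u\cdot z+\tau g)/\sqrt q$ is standard normal. By (T1), $\mathbb E[yh_k(W)]=q^{-k/2}\mu_k$. Condition on the pilot, and let $p=\sum_kp_kh_k$ be the polynomial in (2.2). Then
$$\Big|\mathbb E[y\psi(\sqrt q\,W)]-\sum_kp_kq^{-k/2}\mu_k\Big|\le\|\psi(\sqrt q\,\cdot)-p\|_1\le\|\psi(\sqrt{\hat q}\,\cdot)-p\|_1+C|\hat q-q|^{1/4},$$
where the last step uses (A.1). The $\psi_0$ term also changes by at most $C|\hat q-q|^{1/4}$ when $q$ is replaced by $\hat q$.

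By (T2), $|p_k|\le C3^K$ for every pilot. Since $|\mu_k|\le1$ and $q,\hat q\in J$,
$$|\hat q^{-k/2}\hat\mu_k-q^{-k/2}\mu_k|\le C^K\big(|\hat\mu_k-\mu_k|+|\hat q-q|\big).$$
Sum over $k$, take expectations, and apply (C.2) and Theorem 3(ii). ∎

### C.3 Choice of the degree

For accuracy in Theorem 1, take $K=\lfloor\log n/(4\log t)\rfloor$. If $K=0$, the claimed bound is of constant order and is trivial. Otherwise $t\le n^{1/4}$ and $K\le\log n\le\sqrt t$. For large $n$ this gives
$$C^K(Kt)^{K/2}\le t^K\le n^{1/4}.$$
Proposition 1 and Lemma 1 bound the error by $CK^{-1/2}+Cn^{-c}$, which is $O(\sqrt{\log t/\log n})$.

For Theorem 2 with finite degree $k$, take $K=k$. The approximation term is zero, and the other terms vanish when $t^k=o(n)$.

For infinite degree and $t=n^{o(1)}$, the last two terms of Proposition 1 vanish for each fixed $K$. The approximation term tends to zero as $K\to\infty$. Indeed, polynomials are dense in $L^1$, and $\{\psi(\sqrt a\,\cdot):a\in J\}$ is compact in $L^1$ by (A.1). ∎

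## D Proof of the lower bounds

Teacher instances have $\Lambda=dI$, so they satisfy (A1), and $A=\alpha I$ for a scalar $\alpha$. Let $P_f$ be the law of the pilot when the link is $f$ and $\theta$ is uniform on the sphere. Brackets $\langle\cdot\rangle$ with a single argument denote posterior averages. We write $R=\theta\cdot\theta'$ for the overlap of two independent posterior draws.

### D.1 The rate for accuracy

**Lemma 2** (Matching many coefficients). *Suppose the links $f_+$ and $f_-$ have the same Hermite coefficients up to degree $K$, where $1\le K\le n$. Then*
$$\mathrm{TV}(P_{f_+},P_{f_-})\le n\,(4n/d)^{(K+1)/4}.$$

*Proof of Lemma 2*: Replace $f_-$ by $f_+$ in one sample at a time. At step $i$, both laws give the same distribution to $z_i$ and the other $n-1$ samples. Take the posterior given those other samples. The distance between the two laws is
$$\tfrac12\,\mathbb E\big|\big\langle(f_+-f_-)(\theta\cdot z_i)\big\rangle\big|\le\tfrac12\big(\mathbb E\,\mathcal K_{f_+-f_-}(R)\big)^{1/2}\le\big(\mathbb E|R|^{K+1}\big)^{1/2},$$
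by Cauchy–Schwarz and (T1).

By Bayes' rule, we may take $\theta$ to be the true direction. The draw $\theta'$ is a function of the features, the labels and independent randomness. If the labels are replaced by any fixed string, this function is independent of $\theta$. For fixed unit $e$, the spherical cap bound gives $\mathbb P(|\theta\cdot e|>a)\le2e^{-da^2/2}$. A union bound over the $2^{n-1}$ label strings yields
$$\mathbb P(|R|>a)\le2^ne^{-da^2/2}.$$
Hence $dR^2/2$ is stochastically dominated by $n\log2$ plus a standard exponential variable. With $p=(K+1)/2$, we get $\|R^2\|_{L^p}\le2(n+p)/d\le4n/d$. Summing over the $n$ steps completes the proof. ∎

We now prove the accuracy lower bound in Theorem 1. Take
$$d=\lceil4nt^{1/4}\rceil,\qquad K=\Big\lceil\frac{32\log n}{\log t}\Big\rceil,\qquad f_\pm=\tfrac12\operatorname{sign}\pm\tfrac14\Delta,\tag{D.1}$$
with $\Delta$ from Lemma 1. Lemma 2 gives $\mathrm{TV}\le1/n$. Both links have $\beta=\theta/\sqrt{2\pi}$. Under $f_\pm$, the classifier $\operatorname{sign}(\theta\cdot z)$ has error $\frac14\mp\frac18\epsilon_K$.

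Since $\nu\ge N-d$, both $1-\alpha$ and $\eta$ are at most $d/N\le5t^{-3/4}$. Theorem 3(i) and $t\ge\log^2n$ give
$$\mathbb E|\hat v-\beta|^2\le C\big(d/N+N^{-1/2}\big)\le C(\log n)^{-3/2}.$$
In particular $\mathbb ES_N^2\to1/(2\pi)>\gamma$, so (A2) holds.

The errors of two homogeneous halfspaces differ by at most their angle divided by $\pi$. The expected angle between $\hat v$ and $\theta$ is $O((\log n)^{-3/4})$. This is $o(\epsilon_K)$, because $K\le C\log n$. The two targets are therefore at least $\epsilon_K/8$ apart. By (T6) and Lemma 1,
$$\mathcal M_\ell(n,N)\ge cK^{-1/2}\ge c'\min\big\{1,\sqrt{\log t/\log n}\big\}.\qquad∎$$

### D.2 A sharp bound for a fixed degree

Lemma 2 loses a constant factor in the exponent. To reach $n^{1+1/k}$, we bound the Fisher information of the mixture.

**Lemma 3** (Information in the $k$-th coefficient). *There is a universal $\varepsilon_0>0$ with the following property. Let $k\ge2$, and let $f_0,\Delta\in C_c^\infty(\mathbb R)$ have $C^2$ norms at most $\varepsilon_0$. Suppose $\Delta$ is orthogonal to all polynomials of degree less than $k$. Then, for $d\ge n\ge8$ and $0\le b\le1$,*
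$$\mathrm{TV}(P_{f_0},P_{f_0+b\Delta})\le C_k\,b\sqrt{nr^k},\qquad r=\frac nd+\frac1{\sqrt d}.$$

*Proof of Lemma 3*: Constants in this proof depend only on $k$. Let $\mathcal I(b)$ be the Fisher information of $b\mapsto P_{f_0+b\Delta}$. The distance is at most $\frac12\int_0^b\sqrt{\mathcal I}$, so it suffices to show that $\mathcal I\le Cnr^k$ uniformly in $b$.

Write $f=f_0+b\Delta$, and set
$$\varphi_i=f(\theta\cdot z_i),\qquad F_i=1+y_i\varphi_i\in[\tfrac12,\tfrac32],\qquad D_i=\Delta(\theta\cdot z_i).$$
The mixture likelihood is proportional to $\mathbb E_\theta\prod_iF_i$. Its score is
$$\sum_iT_i,\qquad T_i=y_i\frac{\langle D_i\rangle_{-i}}{\langle F_i\rangle_{-i}},$$
where the posterior $\langle\cdot\rangle_{-i}$ omits sample $i$. Given all observations except $y_i$, that label has probability mass function $\langle F_i\rangle_{-i}/2$. Hence $T_i$ has conditional mean zero.

*Step 1: removing two samples.* From now on, let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the posterior given samples $3,\dots,n$. For $i=1,2$, put $T_i'=y_i\langle D_i\rangle/\langle F_i\rangle$. Since $T_2'$ does not involve $y_1$, we have $\mathbb ET_1T_2'=0$. Likewise $\mathbb ET_1'T_2=0$.

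The labels $(y_1,y_2)$ have conditional mass function $\langle F_1F_2\rangle/4$. Averaging $T_1'T_2'$ over them gives
$$a(z_1)\,a(z_2)\operatorname{Cov}(\varphi_1,\varphi_2),\qquad a(z)=\frac{\langle\Delta(\theta\cdot z)\rangle}{1-\langle f(\theta\cdot z)\rangle^2}.$$
The average of this expression over $z_1,z_2$ is the posterior variance of $\mathbb E_z[a(z)f(\theta\cdot z)]$. Thus $\mathbb ET_1'T_2'\ge0$, and
$$\mathbb ET_1T_2=\mathbb E(T_1-T_1')(T_2-T_2')-\mathbb ET_1'T_2'\le\mathbb E(T_1-T_1')^2.$$
Moreover,
$$T_1-T_1'=y_1\,\frac{\langle F_1\rangle\operatorname{Cov}(D_1,F_2)-\langle D_1\rangle\operatorname{Cov}(F_1,F_2)}{\langle F_1F_2\rangle\langle F_1\rangle}.$$
By exchangeability, it follows that
$$\mathcal I\le Cn\,\mathbb E\langle D_1\rangle_{-1}^2+Cn^2\,\mathbb E\operatorname{Cov}(D_1,\varphi_2)^2+Cn^2\,\mathbb E\big[\langle D_1\rangle^2\operatorname{Cov}(\varphi_1,\varphi_2)^2\big].\tag{D.2}$$

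*Step 2: the posterior.* Consider either posterior in (D.2), and let $Z$ be the matrix of the features it conditions on. By (T3), $\|Z\|\le3\sqrt d$ except with probability $e^{-d/2}$. The integrands in (D.2) are bounded. The exceptional event therefore contributes at most $Cn^2e^{-d/2}\le C'nr^k$, and we work on its complement.

Let $U=\sum_i\log F_i$, summed over the samples used by the posterior. Its Euclidean derivatives satisfy
$$|\nabla U|\le C\varepsilon_0\sqrt n\,\|Z\|,\qquad\|\nabla^2U\|\le C\varepsilon_0\|Z\|^2,$$
with universal constants. The Hessian on the sphere has norm at most the sum of these bounds. This is at most $d/4$ for small $\varepsilon_0$, so (T5) applies.

Integration by parts on the sphere gives $(d-1)\langle\theta\rangle=\langle(I-\theta\theta^\top)\nabla U\rangle$. Hence $\langle R\rangle=|\langle\theta\rangle|^2\le Cn/d$. By (T5), for each fixed $p\ge1$,
$$\langle|R|^p\rangle\le C_p\,r^p.\tag{D.3}$$

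*Step 3: the three terms.* By (T1) and (D.3), for either posterior,
$$\mathbb E_{z_1}\langle D_1\rangle^2=\langle\mathcal K_\Delta(R)\rangle\le Cr^k.\tag{D.4}$$
This bounds the first term of (D.2) by $Cnr^k$.

For the second term, let a bar denote centring of a kernel in both $\theta$ and $\theta'$. Independence of $z_1$ and $z_2$ gives
$$\mathbb E_{z_1,z_2}\operatorname{Cov}(D_1,\varphi_2)^2=\langle\bar{\mathcal K}_\Delta\bar{\mathcal K}_f\rangle\le\sqrt{\operatorname{Var}\mathcal K_\Delta(R)\,\operatorname{Var}\mathcal K_f(R)}.$$
The inequality holds because centring is an orthogonal projection that annihilates constants. By (T1), $|\mathcal K_f'|\le C$ and $|\mathcal K_\Delta'(R)|\le C|R|^{k-1}$. The Poincaré inequality in (T5), together with (D.3), bounds the right side by $Cr^{k-1}/d$. The second term is thus at most $Cn^2r^{k-1}/d\le Cnr^k$.

For the third term, take any $a\in L^2$. The function $\theta\mapsto\mathbb E_z[a(z)f(\theta\cdot z)]$ has gradient of norm at most $\|f'\|_\infty\|a\|_2$. Its posterior variance is therefore at most $C\|a\|_2^2/d$. For fixed $z_1$, Cauchy–Schwarz gives
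$$\mathbb E_{z_2}\big[a(z_2)\operatorname{Cov}(\varphi_1,\varphi_2)\big]\le C\|a\|_2/\sqrt d.$$
Taking the supremum over $a$ yields $\mathbb E_{z_2}\operatorname{Cov}(\varphi_1,\varphi_2)^2\le C/d$. By (D.4), the third term is at most $Cn^2r^k/d\le Cnr^k$. ∎

### D.3 The horizon of a general metric

Take $d=N$. Then $\alpha=(3-\sqrt5)/2$ and $\eta=\alpha^2$, and (2.1) becomes
$$q=\frac{\alpha^2}{1-\alpha^2}\big(1+(1-2\alpha)|\beta|^2\big)\ge0.17.\tag{D.5}$$
For large $N$, every link therefore satisfies (A2).

Suppose the condition in Theorem 2 fails. Then there is an integer $j\ge2$ such that $\psi$ is not a polynomial of degree less than $j$, and $N/n^{1+1/j}$ is bounded away from zero along a subsequence. For finite degree take $j=k$, and for infinite degree take $j$ large. Along this subsequence, $nr^j$ is bounded.

Fix $f_0$ as in Lemma 3 with $\mathbb E[gf_0(g)]>0$. The numbers $|u|>0$, $\tau$ and $q$ then do not depend on $n$ or $\theta$. Set
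$$\Psi(s)=\mathbb E\psi(|u|s+\tau g).$$
By (T1), the Hermite coefficients of $\Psi$ are nonzero multiples of those of $\psi(\sqrt q\,\cdot)$. Thus $\Psi$ is not a polynomial of degree less than $j$.

There is consequently a $\Delta\in C_c^\infty$ that is orthogonal to these polynomials and has $\langle\Delta,\Psi\rangle\ne0$. Otherwise the functional $\langle\cdot,\Psi\rangle$ on $C_c^\infty$ would be a linear combination of $\langle\cdot,h_0\rangle,\dots,\langle\cdot,h_{j-1}\rangle$. Rescale $\Delta$ so that Lemma 3 applies.

Since $j\ge2$, the links $f_0$ and $f_0+b\Delta$ have the same $\beta$, and hence the same $(u,\tau,q)$. By Theorem 3(ii), their targets differ by $b\langle\Delta,\Psi\rangle+o(1)$. By Lemma 3, $\mathrm{TV}\le1/2$ for a sufficiently small fixed $b>0$. Now (T6) shows that $\mathcal M_\ell$ does not tend to zero. This completes the proof of Theorem 2. ∎

### D.4 The rate for losses

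Keep $d=N$. Compare $f=0$ with $f=a\operatorname{sign}$, where $a^2=c_0\min\{1,\sqrt N/n\}$. Let $R_0$ be the overlap of two independent uniform directions. For small $c_0$, the cap bound gives
$$1+\chi^2(P_f\,\|\,P_0)=\mathbb E\Big(1+\tfrac2\pi a^2\arcsin R_0\Big)^n\le\mathbb E\,e^{c_0\sqrt d\,|R_0|}\le2.$$
Hence $\mathrm{TV}\le1/2$.

By (D.5), $q$ has slope less than $0.05$ in $|\beta|^2$, whereas $\beta\cdot u$ has slope $\alpha>0.38$. By (C.1), the two targets differ by at least $ca^2-CN^{-1/2}$. Since $\sqrt N/n=t/\sqrt N$ and $t\ge\log^2n$, the second term is negligible. Applying (T6) completes the proof of Theorem 1. ∎

## E Proofs for the applications

### E.1 Proof of Proposition 2

Use the instances (D.1). It suffices to show that the expected angle between the learned vector $\hat v$ and $\theta$ is at most $C(d/N)^{1/4}$. For $t\ge\log^4n$ this is $O((\log n)^{-3/4})$, and the argument of Appendix D.1 then applies unchanged.

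In whitened coordinates, the learner minimises
$$\hat L(v)=\frac1N\sum_i\phi(y_iv\cdot z_i)+\frac d{2N}|v|^2.$$
Let $L(v)=\mathbb E\phi(yv\cdot z)$ and $\delta=\sup_{|v|\le33}|\hat L(v)-L(v)|$. Since $\phi$ is $1$-Lipschitz, symmetrisation and contraction give $\mathbb E\delta\le C\sqrt{d/N}$.

Each label has conditional probability at least $1/8$, so $L(v)\ge\mathbb E|v\cdot z|/8\ge|v|/11$. Also $\phi(0)\le1$ and $\phi'(0)<0$. Uniformly in $\Delta$, as $a\to0$,
$$L(a\theta)=\phi(0)+a\phi'(0)/\sqrt{2\pi}+o(a).$$
Thus the minimum of $L$ on the ball $|v|\le33$ is at most $\phi(0)-c$.

Suppose $\delta$ is below a small constant. Then $\hat L>\hat L(0)$ on the boundary of the ball, so convexity places $\hat v$ inside it. Consequently $L(\hat v)$ is within $2\delta$ of the minimum on the ball. Write $\hat v=a\theta+w$ with $w\perp\theta$. Jensen's inequality and convexity give
$$L(\hat v)\ge L(a\theta)\ge\phi(0)+a\phi'(0)/\sqrt{2\pi}.$$
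It follows that $a\ge c$. The margin $ay\,\theta\cdot z$ then has density bounded below on $[-34,34]$.

The Jensen gap $\mathbb E\phi(s+|w|g)-\phi(s)$ is nonnegative for every $s$. For the logistic loss, it is at least $c|w|^2$ when $|s|\le1$. For the hinge loss, it is at least $c|w|$ when $|s-1|\le|w|$. Integrating against the law of the margin gives, in both cases,
$$c|w|^2\le L(\hat v)-L(a\theta)\le2\delta.$$
The angle is therefore at most $C\sqrt\delta$. This bound is trivial when $\delta$ is not small. Taking expectations finishes the proof. ∎

### E.2 Proof of Corollary 1

For necessity, use the links $f_\pm$ of (D.1) with $K=\lfloor c/\varepsilon^2\rfloor$, where $c$ is small enough that $\epsilon_K>16\varepsilon$. They satisfy $sf_\pm(s)\ge0$, and their Bayes errors differ by $\epsilon_K/4$. By Lemma 2, $\mathrm{TV}\to0$ for $n=\lfloor d^{1-5/(K+1)}\rfloor$, and hence for all smaller $n$. Apply (T6).

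For sufficiency, note that the Bayes error is $(1-\|f\|_1)/2$ and that $\beta=\mathbb E|gf(g)|\,\theta$. Splitting according to whether $|g|\le\sqrt{|\beta|}$ gives $\|f\|_1\le2\sqrt{|\beta|}$.

Take $K=\lceil C/\varepsilon^2\rceil$ with $\epsilon_K\le\varepsilon$, and $n=\lceil d^{1-1/(K+2)}\rceil$. The statistic $\bar\beta_1\cdot\bar\beta_2$ estimates $|\beta|^2$ with uniformly vanishing error. If it is below $\varepsilon^4/32$, output $1/2$. Outside an event of vanishing probability, we then have $|\beta|^2\le\varepsilon^4/16$, so the error is at most $\varepsilon/2$.

Otherwise, outside an event of vanishing probability, $|\beta|^2\ge\varepsilon^4/64$. The Bayes error equals $\mathbb E\,\ell(y,\beta\cdot z)$ for the classification metric. Apply (2.2) with
$$A=I,\qquad u=\beta,\qquad\tau=0,\qquad q=|\beta|^2,\qquad J=[\varepsilon^4/64,\,1],$$
and clip the output to $[0,1]$. The calculations of Appendix C.2 hold with $d$ in place of $N$ and with constants depending on $\varepsilon$. They bound the error by $\epsilon_K/2+o(1)$, because $d^K/n^{K+1}\to0$. ∎
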